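# On the Limit Points Selected by ADMM for Nonconvex Problems of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—For nonconvex problems in one variable, the Alternating Direction Method of Multipliers (ADMM) is known to reach the nearest stationary point in the direction of decrease, provided that the penalty exceeds the Lipschitz constant of the two gradients. The limit is then the same however the objective is split. This paper determines the possible limits in arbitrary dimension under the same hypothesis. It is shown that the limit is always joined to the initial point by a path on which the objective strictly decreases, although the iterates themselves may climb. Conversely, for a smooth coercive objective, every isolated local minimizer at the end of such a path is the limit for some splitting. In three or more dimensions, if the stationary points are nondegenerate, a single splitting realizes any measurable assignment of such minimizers to initial points, outside a set of arbitrarily small probability. The results are applied to the mirror ambiguity in sensor localization.

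**Index Terms**—Nonconvex Optimization, ADMM, Basins of Attraction, Localization

## I. Introduction

A nonconvex objective usually has several local minimizers, and it matters which of them an algorithm returns. Before ADMM can be run, the objective must be written as a sum $F=f+g$. In distributed applications this splitting records which agent holds which data, and it has no effect on the problem being solved.

Magnússon, Weeraddana, Rabbat, and Fischione [1, Corollary 2] found that in one variable it has no effect on the answer either. If the penalty exceeds the Lipschitz constant of $f'$ and $g'$, the limit can be read off the graph of $F$. They identified higher dimensions as the difficult case. This suggests the following question: *if the objective and the initial point are fixed, and the splitting and the penalty range over all choices allowed in [1], to which points can ADMM converge?* We answer it for local minimizers, by a condition that involves $F$ alone.

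### A. Related Literature

Convergence of nonconvex ADMM to stationary points was established under various hypotheses in [2]–[6]. The closest of these works is that of Themelis and Patrinos [5], which uses the Douglas–Rachford envelope of [7]. For general $L$-smooth terms and a penalty $\rho>2L$, their results show that the envelope decreases, so that the limit has no larger objective value than the initial point. The envelope shares the infimum and the minimizers of the objective [5] and approximates it epigraphically [8]. These facts do not identify the limit, even on the line.

Other work concerns the behavior near a given stationary point, such as local convergence [9] and avoidance of strict saddles [10], [11]. For a fixed splitting and $\rho\to\infty$, ADMM approximates a gradient flow [12]. The dependence of an algorithm's geometry on a decomposition of the objective is familiar from the difference-of-convex algorithm [13]. We know of no earlier characterization of the possible limits of ADMM beyond the scalar result of [1].

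Our proofs borrow three ideas: writing the envelope as a difference of Moreau envelopes [14], the path method of Moser [15], and the rapidly oscillating corrugations of Nash [16].

### B. Notation and Definitions

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and smooth means $C^\infty$. A point is *stationary* if $\nabla F$ vanishes there. The open set of nonstationary points is denoted by $\Omega$.

**Definition 1 (Downhill).** A stationary point $z^\star$ is *downhill from* $z_0$ if $z^\star=z_0$, or if there is a continuous path $w:[0,1]\to\mathbb R^n$ from $z_0$ to $z^\star$ such that $F\circ w$ is strictly decreasing and $w(\tau)\in\Omega$ for $\tau<1$.

**Definition 2 (Trap).** An *isolated minimizer* is a local minimizer that is isolated among the stationary points. A *trap* for it is a bounded connected component of some set $\{F<c\}$ that contains it and no other stationary point.

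Every isolated minimizer has a trap. On a small closed ball around it, it is the only stationary point and the only minimizer, and one takes for $c$ the minimum of $F$ on the boundary sphere.

## II. Problem Statement, Background, and Contribution

### A. Problem Statement

Let $F=f+g$. We consider

$$\underset{x,z\in\mathbb R^n}{\text{minimize}}\quad f(x)+g(z)\qquad\text{subject to}\quad x=z,$$

with the augmented Lagrangian

$$L_\rho(x,z,y)=f(x)+g(z)+y^T(x-z)+\tfrac\rho2\|x-z\|^2 .$$

**Assumption 1.** The gradients $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $\rho>L$.

Such a triple $(f,g,\rho)$ is called *admissible* for $F$. Throughout, the multiplier is initialized by $y(0)=\nabla g(z(0))$. Any other initialization satisfies this relation after one iteration. For $n=1$ these are the hypotheses of [1, Corollary 2].

### B. The Scalar Case and Its Limitations

On the line, at most one stationary point is downhill from $z(0)$, and it is the limit found in [1]. The proof there shows that the iterates move monotonically toward it. In the plane, the iterates need not descend.

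**Example 1.** Let

$$f(x)=\tfrac12(x_2^2-x_1^2)+\sqrt{14}\,x_1x_2,\qquad g(z)=\tfrac12(z_2^2-z_1^2)-\sqrt{14}\,z_1z_2 .$$

Then $L=\sqrt{15}$, so $\rho=4$ is admissible. From $z(0)=(-5/8,\sqrt{14}/4)$, ADMM gives $x(1)=(1/8,0)$ and $z(1)=(3/8,\sqrt{14}/4)$. The objective $F(z)=z_2^2-z_1^2$ increases by $1/4$.

Being downhill is also stronger than lying in the same component of the initial sublevel set. The floor of a crater is not downhill from a point beyond the valley that surrounds its rim, however high that point is.

### C. Contribution and Structure of the Paper

Section III treats a fixed splitting. We show that the envelope is the objective itself in different coordinates (Lemma 1), and deduce that the limit is always downhill from $z(0)$ (Proposition 1).

Section IV lets the splitting vary. We show that a suitable splitting gives ADMM the destinations of any prescribed descent field (Proposition 2). This yields necessary and sufficient conditions, for a given initialization in every dimension (Proposition 3) and for a random initialization when $n\ge3$ (Proposition 4).

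Section V applies the results to localization.

## III. ADMM with a Fixed Splitting

### A. Algorithm Description

*Algorithm 1: ADMM*

1. **Initialization:** Choose $z(0)$ and set $y(0)=\nabla g(z(0))$.
2. **$x$-update:** $x(t+1)=\arg\min_x L_\rho(x,z(t),y(t))$.
3. **$z$-update:** $z(t+1)=\arg\min_z L_\rho(x(t+1),z,y(t))$.
4. **$y$-update:** $y(t+1)=y(t)+\rho\,(x(t+1)-z(t+1))$. Increase $t$ and return to step 2.

Under Assumption 1 both subproblems are strongly convex. Their optimality conditions give $y(t)=\nabla g(z(t))$. With $z=z(t)$, $x^+=x(t+1)$, and $z^+=z(t+1)$, they read

$$\rho x^++\nabla f(x^+)=\rho z-\nabla g(z),\qquad \rho z^++\nabla g(z^+)=\rho x^++\nabla g(z).\tag{1}$$

If $z(t)\to z^\star$, then $y(t)\to\nabla g(z^\star)$ and $x(t)\to z^\star$, and we say that ADMM converges to $z^\star$. If $z(0)$ is stationary, the iterates are constant.

Dividing $f$, $g$, and $\rho$ by $\rho$ leaves (1) unchanged. In the rest of this section we therefore take $\rho=1$ and $L<1$.

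For $\gamma\in[0,1]$ and $u\in\mathbb R^n$, let $p_\gamma(u)$ and $q_\gamma(u)$ be the solutions of

$$p+\gamma\nabla f(p)=u,\qquad q-\gamma\nabla g(q)=u .$$

By the contraction principle they are unique, jointly continuous, and $(1-L)^{-1}$-Lipschitz in $u$. Put $P=2p_1-\mathrm{id}$ and $Q=2q_1-\mathrm{id}$.

Let $\delta$ denote the difference between the values at two arguments, and let $a=\nabla f\circ p_1$. Then $\delta u=\delta p_1+\delta a$, $\delta P=\delta p_1-\delta a$, and $\|\delta a\|\le L\|\delta p_1\|$. Hence, with $m=(1-L)/(1+L)$,

$$\delta P^T\delta u=\|\delta p_1\|^2-\|\delta a\|^2\ge m\|\delta u\|^2,\qquad \|\delta P\|\le\|\delta u\|/m.\tag{2}$$

The same bounds hold for $Q$.

Now set $u(t)=z(t)-\nabla g(z(t))$. Then $q_1(u(t))=z(t)$ and $p_1(u(t))=x(t+1)$, and (1) becomes

$$Q(u^+)=\tfrac12\big(P(u)+Q(u)\big).\tag{3}$$

A continuous strongly monotone map of $\mathbb R^n$ is a homeomorphism. So the iteration map $T=Q^{-1}\circ\frac12(P+Q)$ is a homeomorphism.

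### B. Algorithm Properties

For $0<\gamma\le1$, define

$$E_\gamma(u)=\min_x\Big\{f(x)+\frac{\|x-u\|^2}{2\gamma}\Big\}+\max_z\Big\{g(z)-\frac{\|z-u\|^2}{2\gamma}\Big\},$$

and let $E_0=F$. Completing the square gives $E_1(u(t))=L_1(x(t+1),z(t),y(t))$, which is the envelope used in [5].

**Lemma 1.** *Suppose Assumption 1 holds. There are bi-Lipschitz homeomorphisms $\Theta_\gamma$ of $\mathbb R^n$, $\gamma\in[0,1]$, such that $\Theta_0=\mathrm{id}$ and*

$$E_\gamma\circ\Theta_\gamma=F .$$

*The homeomorphisms $\Xi_\gamma(z)=\Theta_\gamma^{-1}(z-\gamma\nabla g(z))$ are continuous in $(\gamma,z)$ and fix every stationary point.*

*Proof.* The extrema are attained only at $p_\gamma(u)$ and $q_\gamma(u)$. With $a=\nabla f(p_\gamma(u))$ and $b=\nabla g(q_\gamma(u))$, we have

$$E_\gamma(u)=f(p_\gamma(u))+g(q_\gamma(u))+\tfrac\gamma2\big(\|a\|^2-\|b\|^2\big).$$

Thus $E$ is continuous up to $\gamma=0$. For $\gamma>0$, Danskin's theorem shows that it is $C^1$, with

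$$\nabla E_\gamma=a+b=(q_\gamma-p_\gamma)/\gamma,\qquad \partial_\gamma E_\gamma=\tfrac12\big(\|b\|^2-\|a\|^2\big).\tag{4}$$

Factoring the difference of squares gives the transport equation

$$\partial_\gamma E_\gamma+v_\gamma^T\nabla E_\gamma=0,\qquad v_\gamma=\tfrac12(a-b).$$

The field $v_\gamma(u)$ is continuous, and $L/(1-L)$-Lipschitz in $u$. Let $\Theta_\gamma$ be its flow from time $0$ to time $\gamma$. It is a bi-Lipschitz homeomorphism, and it and its inverse depend continuously on $\gamma$. By the transport equation, $E_\gamma(\Theta_\gamma(z))$ does not depend on $\gamma$, so it equals $F(z)$.

Let $z$ be stationary and put $u_\gamma=z-\gamma\nabla g(z)=z+\gamma\nabla f(z)$. Then $p_\gamma(u_\gamma)=q_\gamma(u_\gamma)=z$, so $v_\gamma(u_\gamma)=-\nabla g(z)=du_\gamma/d\gamma$. Hence $u_\gamma=\Theta_\gamma(z)$, that is, $\Xi_\gamma(z)=z$. ∎

Write $\Xi=\Xi_1$. Each $\Xi_\gamma$ is injective and fixes the stationary points, so it maps $\Omega$ into $\Omega$. By (4) and the last paragraph of the proof,

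$$\nabla E_\gamma(u)=0\iff q_\gamma(u)\text{ is stationary}.\tag{5}$$

**Proposition 1.** *Suppose Assumption 1 holds and $z(0)\in\Omega$.*

*i) There is a continuous curve $w:[-1,\infty)\to\Omega$ such that $F\circ w$ is strictly decreasing, $w(-1)=z(0)$, and $w(t)=\Xi(z(t))$ for $t=0,1,2,\dots$*

*ii) If ADMM converges to $z^\star$, then $z^\star$ is stationary and downhill from $z(0)$.*

*Proof.* i) For $\gamma\in[0,1]$, put $w(\gamma-1)=\Xi_\gamma(z(0))\in\Omega$ and $u_\gamma=z(0)-\gamma\nabla g(z(0))$. Then $F(w(\gamma-1))=E_\gamma(u_\gamma)$. Since $q_\gamma(u_\gamma)=z(0)$, we have $du_\gamma/d\gamma=-b$. Equations (4) and (5) give

$$\frac{d}{d\gamma}E_\gamma(u_\gamma)=\tfrac12\big(\|b\|^2-\|a\|^2\big)-(a+b)^Tb=-\tfrac12\|a+b\|^2<0 .$$

Next suppose $z(t)\in\Omega$. Let $u=u(t)$, $u^+=u(t+1)$, $\Delta=u^+-u$, and $u^\lambda=u+\lambda\Delta$ for $\lambda\in[0,1]$. By (4), $\nabla E_1=\frac12(Q-P)$, so (3) says that $Q(u^+)-Q(u)=-\nabla E_1(u)$. From (2),

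$$m\|\Delta\|\le\|\nabla E_1(u)\|\le\|\Delta\|/m.\tag{6}$$

In particular $\Delta\ne0$. Monotonicity of $P$ and $Q$, followed by (3) and (2), gives

$$
\begin{aligned}
2\,\Delta^T\nabla E_1(u^\lambda)&=\Delta^T\big(Q(u^\lambda)-P(u^\lambda)\big)\\
&\le\Delta^T\big(Q(u^+)-P(u)\big)\\
&=\Delta^T\big(Q(u)-Q(u^+)\big)\le-m\|\Delta\|^2 .
\end{aligned}\tag{7}
$$

Put $w(t+\lambda)=\Theta_1^{-1}(u^\lambda)=\Xi(q_1(u^\lambda))$. By Lemma 1 and (7), $F(w(t+\lambda))=E_1(u^\lambda)$ is strictly decreasing in $\lambda$. Also, $\nabla E_1$ has no zero on the closed segment. By (5), this arc and $z(t+1)$ lie in $\Omega$. Induction on $t$ completes the construction.

ii) The sequence $u(t)$ converges, so $\Delta\to0$. By (6) and (5), $z^\star$ is stationary. The segments shrink to the limit of $u(t)$, so $w(\tau)\to\Xi(z^\star)=z^\star$ as $\tau\to\infty$. Reparametrizing $w$ gives the path in Definition 1. ∎

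**Corollary 1.** *Suppose Assumption 1 holds.*

*i) Let $\mathcal U$ be a bounded component of $\{F<c\}$ whose stationary points are isolated. If $z(0)$ or $\Xi(z(0))$ lies in $\mathcal U$, then ADMM converges to a stationary point in $\mathcal U$.*

*ii) The set of initial points from which ADMM converges to a given isolated minimizer is open and connected.*

*Proof.* i) We may assume $z(0)\in\Omega$. Since $F=c$ on the boundary of $\mathcal U$, the curve $w(\tau)$, $\tau\ge0$, stays in a compact subset of $\mathcal U$. So $z(t)$ and $E_1(u(t))$ are bounded, and (7) gives $\sum_t\|u(t+1)-u(t)\|^2<\infty$.

By (6) and (5), every limit point $z^\star$ of $z(t)$ is stationary, and hence $z^\star=\Xi(z^\star)\in\mathcal U$. The limit points of a bounded sequence with vanishing steps form a connected set, so there is only one.

ii) Let $\mathcal U$ be a trap and $\tilde T=\Theta_1^{-1}\circ T\circ\Theta_1$. Proposition 1 gives $\tilde T(\mathcal U)\subseteq\mathcal U$. By i), the set in question is the preimage under $\Xi$ of $\bigcup_k\tilde T^{-k}(\mathcal U)$, an increasing union of connected open sets. ∎

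The next example shows that Proposition 1 fails for every ratio $\rho/L<1$, even when both subproblems are strongly convex.

**Example 2.** Let $n=1$, $\rho=1<L$, and $1/L<\mu<1$. Take $g'(z)=-\mu z$, $f'(x)=Lx$ for $x\le0$, and $f'(x)=\mu x$ for $x\ge0$. The stationary set is $[0,\infty)$, and only $0$ is downhill from $z(0)=-1$. Yet (1) gives

$$z(t)=\frac{\mu L-1}{(1+L)(1-\mu)}>0\qquad\text{for all }t\ge1 .$$

We also need avoidance of saddles throughout the range $\rho>L$. The argument is the standard one of [17].

**Lemma 2.** *Suppose Assumption 1 holds and $f,g$ are $C^2$. The initial points from which ADMM converges to a point where $\nabla^2F$ has a negative eigenvalue form a Lebesgue null set.*

*Proof.* By [17, Theorem 2], if a $C^1$ map has an everywhere invertible derivative, then only a null set of points converges to fixed points having an eigenvalue of modulus greater than one.

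Here $DP$ and $DQ$ are symmetric and positive definite, so $DT$ is invertible. At a fixed point,

$$DT=I-(DQ)^{-1}\big[(I-\nabla^2g)^{-1}-(I+\nabla^2f)^{-1}\big].$$

Inversion reverses the order of positive definite matrices, so the bracket is positive semidefinite only if $\nabla^2F$ is. If $\nabla^2F$ has a negative eigenvalue, then so does the bracket, and $DT$ has an eigenvalue greater than one. Finally, the change of variables from $u$ to $z$ is Lipschitz and preserves null sets. ∎

## IV. ADMM with a Variable Splitting

In this section we prove the converse of Proposition 1. The penalty is no longer normalized.

**Assumption 2.** $F$ is coercive, and $F=f_0+g_0$, where $f_0$ and $g_0$ are smooth with Lipschitz gradients.

One may take $g_0=0$. We move a term from one block to the other:

$$f=f_0-\rho h,\qquad g=g_0+\rho h,\qquad h\in C_c^\infty(\mathbb R^n),\quad \sup\|\nabla^2h\|<1.\tag{8}$$

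These triples are admissible for all large $\rho$. We will see that ADMM then approximates

$$\big(I-(\nabla^2h(z))^2\big)\dot z=-\nabla F(z).\tag{9}$$

The Hessian enters (9) through its square, so rapid changes of its sign do not cancel. This is what allows $h$ to steer the iterates.

### A. Algorithm Properties: Following a Descent Field

A *descent field* is a smooth vector field $X$ on $\Omega$ with $X^T\nabla F<0$.

**Proposition 2.** *Suppose Assumption 2 holds. Let $z_1^\star,\dots,z_N^\star$ be isolated minimizers with traps $\mathcal U_i$, and let $\mathcal K_i\subset\Omega$ be compact. Suppose there is a descent field $X$ whose forward orbit from each point of $\mathcal K_i$ meets $\mathcal U_i$, for every $i$. Then there is an $h$ as in (8) such that, for all large $\rho$ and every $i$, ADMM converges to $z_i^\star$ from every $z(0)\in\mathcal K_i$.*

*Proof.* Say that a dynamical system *delivers* if its forward orbit from each point of each $\mathcal K_i$ meets $\mathcal U_i$. The $\mathcal K_i$ are compact and the $\mathcal U_i$ are open, so arguing by contradiction gives the following principle.

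(∗) Consider a system that delivers and a family of systems indexed by $\varepsilon$. Suppose that, whenever $\varepsilon_k\to0$ and $z_k\in\bigcup_i\mathcal K_i$ converges, the trajectories from $z_k$ converge uniformly on bounded time intervals to the trajectory of the first system from $\lim z_k$. Then the family delivers for all small $\varepsilon$.

*Step 1: Decomposition of the field.* By compactness, some compact subset of $\Omega$ contains an orbit segment from each point of $\mathcal K_i$ to $\mathcal U_i$, for all $i$. Multiplying $X$ by a positive function does not change its orbits, so we may assume

$$X=-\nabla F+\|\nabla F\|^2W,\qquad W^T\nabla F=0 .$$

Multiply $W$ by a cutoff that equals one on that compact subset and has compact support in $\Omega$. Then $X$ is smooth on $\mathbb R^n$ and still delivers.

Near each point of $\Omega$, the flow-box theorem for $\nabla F$ gives $n-1$ functions whose gradients form a basis of $(\nabla F)^\perp$. Expand $W$ locally in such bases, and write each coefficient as $c=(\frac{c+1}2)^2-(\frac{c-1}2)^2$. Patch the expansions with finitely many cutoffs satisfying $\sum\chi_\nu^2=1$ on the support of $W$. After absorbing signs into the functions, we obtain

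$$W=\sum_{j=1}^J a_j^2\,\nabla\zeta_j ,$$

where $a_j\in C_c^\infty(\Omega)$, $\zeta_j$ is smooth, and $\nabla\zeta_j^T\nabla F=0$ on the support of $a_j$.

*Step 2: Separation of the terms.* Choose smooth $1$-periodic functions $\beta_j$ with disjoint supports and $\int_0^1\beta_j^2=1$. Put

$$\alpha_j=a_j\,\beta_j(F/\delta),\qquad X_\delta=-\nabla F+\|\nabla F\|^2\sum_j\alpha_j^2\,\nabla\zeta_j .$$

Along a trajectory of $X_\delta$ we have $dF=-\|\nabla F\|^2d\tau$, and hence

$$z(\tau)-z(0)=-\int_0^\tau\nabla F\,d\tau'-\sum_j\int_0^\tau a_j^2\,\nabla\zeta_j\;\beta_j(F/\delta)^2\,dF .$$

The trajectories from $\bigcup_i\mathcal K_i$ stay in a compact sublevel set, with speeds bounded independently of $\delta$. By the Arzelà–Ascoli theorem they have locally uniform subsequential limits as $\delta\to0$.

By Lemma 3 below, each limit satisfies $\dot z=-\nabla F-W\,\frac{d}{d\tau}F(z)$. Taking the inner product with $\nabla F$ gives $\frac{d}{d\tau}F(z)=-\|\nabla F\|^2$, so $\dot z=X(z)$. This equation has unique solutions, so (∗) applies. Fix $\delta$ such that $X_\delta$ delivers. The $\alpha_j$ have disjoint supports.

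*Step 3: A metric for $X_\delta$.* Choose $\eta>0$ with $\eta\alpha_j^2\|\nabla F\|^2<1$ everywhere, for all $j$. Let $\psi_j=\zeta_j-\eta F$ and $\xi_j=\nabla\psi_j$. On the support of $\alpha_j$ we have $\xi_j^T\nabla F=-\eta\|\nabla F\|^2\neq0$, and therefore

$$X_\delta=-\big(1-\eta\alpha_j^2\|\nabla F\|^2\big)\big(I+c_j^2\,\xi_j\xi_j^T\big)\nabla F,\qquad c_j=\frac{\alpha_j}{\sqrt{\eta\,(1-\eta\alpha_j^2\|\nabla F\|^2)}} .$$

Define

$$s_j=\frac{c_j}{\|\xi_j\|\sqrt{1+c_j^2\|\xi_j\|^2}},\qquad S=\sum_j s_j\,\xi_j\xi_j^T ,$$

with $s_j=0$ off the support of $\alpha_j$. The $s_j$ are smooth and have disjoint compact supports. On the support of $\alpha_j$,

$$I-S^2=\big(I+c_j^2\,\xi_j\xi_j^T\big)^{-1},\qquad \|S\|^2=\frac{c_j^2\|\xi_j\|^2}{1+c_j^2\|\xi_j\|^2}.$$

Thus $\kappa_0=\sup\|S\|<1$. The system $(I-S^2)\dot z=-\nabla F$ has the same orbits as $X_\delta$, so it delivers.

*Step 4: Replacing $S$ by a Hessian.* Choose a smooth $1$-periodic $\varphi$ with

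$$\int_0^1(\varphi'')^2=1,\qquad \kappa_0\max|\varphi''|<1 .$$

For $\varphi''$ one can take a slightly smoothed square wave of mean zero, suitably normalized. Set

$$h_\varepsilon=\varepsilon^2\sum_j s_j\,\varphi(\psi_j/\varepsilon).$$

Uniformly on $\mathbb R^n$,

$$\nabla^2h_\varepsilon=\sum_j s_j\,\varphi''(\psi_j/\varepsilon)\,\xi_j\xi_j^T+O(\varepsilon).$$

So there is a $\kappa<1$ with $\|\nabla^2h_\varepsilon\|\le\kappa$ for all small $\varepsilon$. The trajectories of (9) with $h=h_\varepsilon$ decrease $F$, and those from $\bigcup_i\mathcal K_i$ have uniformly bounded speed. Since the supports are disjoint and $\xi_j^T\dot z\,d\tau=d\psi_j$, on bounded time intervals they satisfy

$$z(\tau)-z(0)-\sum_j\int_0^\tau s_j^2\|\xi_j\|^2\xi_j\;\varphi''(\psi_j/\varepsilon)^2\,d\psi_j=-\int_0^\tau\nabla F\,d\tau'+O(\varepsilon).$$

By Lemma 3, every subsequential limit as $\varepsilon\to0$ solves $(I-S^2)\dot z=-\nabla F$. As in Step 2, (∗) applies. Fix $h=h_\varepsilon$ such that (9) delivers.

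*Step 5: Passage to ADMM.* Let $H=\nabla^2h$, and let $L_0$ be a Lipschitz constant of $\nabla f_0$ and $\nabla g_0$. The splitting (8) has Lipschitz constant $L_0+\kappa\rho$, which is at most $\frac{1+\kappa}2\rho$ for large $\rho$. With $d=x^+-z$ and $e=z^+-z$, equation (1) reads

$$\rho d+\nabla f(z+d)-\nabla f(z)=-\nabla F(z),\qquad \rho e+\nabla g(z+e)-\nabla g(z)=\rho d .$$

Uniformly for $z$ in a bounded set, this gives $d,e=O(1/\rho)$. A Taylor expansion of $\nabla h$ then gives

$$(I-H(z))\,d=-\rho^{-1}\nabla F(z)+O(\rho^{-2}),\qquad (I+H(z))\,e=d+O(\rho^{-2}).$$

Consequently,

$$z^+=z-\rho^{-1}\big(I-H(z)^2\big)^{-1}\nabla F(z)+O(\rho^{-2}).$$

This is Euler's method for the smooth system (9), with step $1/\rho$ and an additional local error $O(\rho^{-2})$. By the discrete Gronwall inequality, $z(\lfloor\rho\tau\rfloor)$ converges to the solution of (9) on bounded time intervals.

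By (∗) with $\varepsilon=1/\rho$, ADMM delivers for all large $\rho$. Once $z(t)\in\mathcal U_i$, Corollary 1 shows that it converges to $z_i^\star$. ∎

**Lemma 3.** *Let $z_k:[0,\tau]\to\mathbb R^n$ be uniformly Lipschitz curves converging uniformly to $z$. Let $V$ and $\psi$ be smooth, let $\pi$ be continuous and $1$-periodic with mean one, and let $\varepsilon_k\downarrow0$. Then*

$$\int_0^\tau V(z_k)\,\pi\big(\psi(z_k)/\varepsilon_k\big)\,d\psi(z_k)\to\int_0^\tau V(z)\,d\psi(z).$$

*Proof.* Let $\Pi$ be a primitive of $\pi-1$. It is periodic, hence bounded. The left side equals

$$\int_0^\tau V(z_k)\nabla\psi(z_k)^T\dot z_k\,d\tau'+\varepsilon_k\int_0^\tau V(z_k)\,d\big[\Pi(\psi(z_k)/\varepsilon_k)\big].$$

Integration by parts shows that the second term is $O(\varepsilon_k)$. The first converges to the claimed limit because $\dot z_k\to\dot z$ weakly in $L^2$. ∎

**Remark 1.** The construction takes $L/\rho$ close to one when $X$ is nearly tangent to the level sets. Steps in such directions require this. Indeed, (1) gives $\rho e=-\nabla f(x^+)-\nabla g(z^+)$ and $\|x^+-z^+\|\le(L/\rho)\|e\|$. Hence $\|\rho e+\nabla F(z^+)\|\le(L/\rho)^2\|\rho e\|$, and each step makes an angle of at most $\arcsin(L^2/\rho^2)$ with $-\nabla F(z^+)$.

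### B. Algorithm Properties: Given Initialization

A *descending arc* is a smooth curve $\omega:[0,1]\to\Omega$ with $(F\circ\omega)'<0$.

**Lemma 4.** *Suppose Assumption 2 holds.*

*i) If an isolated minimizer with trap $\mathcal U$ is downhill from $z_0\in\Omega$, then some descending arc starts at $z_0$ and ends in $\mathcal U$.*

*ii) Any finite family of pairwise disjoint descending arcs consists of orbit segments of one descent field.*

*Proof.* i) Stop the path of Definition 1 at a time in $(0,1)$ at which it lies in $\mathcal U$. What remains is a compact path in $\Omega$. Subdivide it so that each piece lies in a chart that has convex image and has $F$ as its first coordinate. Replace each piece by the straight segment in its chart.

The result is piecewise smooth, and the derivative of $F$ along it is bounded above by a negative constant. Prolong both ends slightly, mollify, and translate by a small vector to restore the initial point. By continuity of $\nabla F$, the derivative stays negative when the mollification radius is small. The endpoint stays in the open set $\mathcal U$.

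ii) Each arc is embedded, so its velocity extends to a smooth field $X$ on a neighborhood. Shrink the neighborhoods until they are disjoint and $X^T\nabla F<0$ on them. Then blend these fields with $-\nabla F$ using cutoffs equal to one on the arcs. ∎

**Proposition 3.** *Suppose Assumption 2 holds, and let $z^\star$ be an isolated minimizer. There is an admissible triple for which ADMM converges from $z(0)$ to $z^\star$ if and only if $z^\star$ is downhill from $z(0)$.*

*Proof.* If $z(0)$ is stationary, both statements mean that $z^\star=z(0)$. Otherwise, necessity is Proposition 1. Sufficiency follows from Lemma 4 and Proposition 2 with $\mathcal K_1=\{z(0)\}$. ∎

### C. Algorithm Properties: Random Initialization

In Proposition 3 the splitting may depend on the initial point. By Corollary 1, the basins of a single splitting are open and connected, so one might expect strong restrictions linking different initial points. In probability there are none.

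**Proposition 4.** *Suppose Assumption 2 holds, $n\ge3$, and $\nabla^2F$ is nonsingular at every stationary point. Let $z(0)$ have an absolutely continuous law $\mathbb P$, and let $\sigma:\mathbb R^n\to\mathbb R^n$ be measurable. The following are equivalent.*

*a) For every $\epsilon>0$ there is an admissible triple, with $f$ and $g$ smooth, for which ADMM converges to $\sigma(z(0))$ with probability greater than $1-\epsilon$.*

*b) For $\mathbb P$-almost every $z$, the point $\sigma(z)$ is a local minimizer downhill from $z$.*

*Proof.* Proposition 1 and Lemma 2 show that a) implies b), since a nondegenerate stationary point with no negative Hessian eigenvalue is a local minimizer. Assume b). We construct a descent field to which Proposition 2 applies.

*Step 1: Bands.* Each sublevel set contains finitely many stationary points, and each level set is Lebesgue null. So there are finitely many disjoint compact intervals of regular values whose preimage under $F$ has probability greater than $1-\epsilon/3$. Call the finitely many components of this preimage *bands*.

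Let $\mathcal B$ be a band over the interval $[r_0,r_1]$, with top $\mathcal C=\mathcal B\cap\{F=r_1\}$. The orbits of any descent field identify $\mathcal B$ with $\mathcal C\times[r_0,r_1]$, with $F$ as the second coordinate. In particular, $\mathcal C$ is a compact connected manifold of dimension $n-1\ge2$.

Enumerate the local minimizers $z_i^\star$ and fix traps $\mathcal U_i$. Call $(\mathcal B,i)$ *active* if $z_i^\star$ is downhill from some point of $\mathcal B$. There are finitely many active pairs.

*Step 2: One channel for each active pair.* If $(\mathcal B,i)$ is active, prepending a piece of a gradient trajectory shows that $z_i^\star$ is downhill from a point of $\mathcal C$. Lemma 4 gives a descending arc from that point into $\mathcal U_i$. Prolong it slightly backward.

After any sufficiently small translation, such an arc still descends, crosses $\mathcal C$, and ends in $\mathcal U_i$. The differences between points of two smooth arcs form a null set, because $n\ge3$. Hence generic small translations make all the arcs pairwise disjoint.

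Let $X$ be the field from Lemma 4 ii), and use it to identify each band with a product. For an active pair, let $\mathcal O_{\mathcal B,i}$ be the set of points of $\mathcal C$ whose forward orbit meets $\mathcal U_i$. It is open and nonempty. An orbit that enters a trap stays there, so the forward orbit of every point of $\mathcal O_{\mathcal B,i}\times[r_0,r_1]$ meets $\mathcal U_i$.

*Step 3: Approximation of $\sigma$.* By b) and inner regularity, there are compact sets $\mathcal A_{\mathcal B,i}\subseteq\mathcal B\cap\{\sigma=z_i^\star\}$, indexed by the active pairs, whose union has probability greater than $1-2\epsilon/3$. They are at positive distance from one another.

In each band, choose finitely many disjoint short closed intervals $J_k\subset(r_0,r_1)$ and finitely many disjoint small closed geodesic balls $D_l\subset\mathcal C$. By the Vitali covering theorem and absolute continuity, this can be done so that:

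- each box $D_l\times J_k$ meets at most one of the sets $\mathcal A_{\mathcal B,i}$;
- the boxes cover the union of the bands up to probability $\epsilon/3$.

Give a box the label $i$ if it meets $\mathcal A_{\mathcal B,i}$. Let $\mathcal K_i$ be the union of the boxes labeled $i$, over all bands. With probability greater than $1-\epsilon$, there is an $i$ such that $z(0)\in\mathcal K_i$ and $\sigma(z(0))=z_i^\star$.

*Step 4: Moving the boxes into the channels.* On a connected manifold of dimension at least two, any finite list of distinct points can be carried to any other list of as many distinct points by a smooth isotopy [18]. Each ball $D_l$ can also be contracted toward its center by an isotopy supported near it. So for each band and each $k$ there is an isotopy $\Psi^k_\lambda$ of $\mathcal C$, $\lambda\in[0,1]$, with $\Psi_0^k=\mathrm{id}$ and

$$\Psi_1^k(D_l)\subset\mathcal O_{\mathcal B,i}\quad\text{whenever }D_l\times J_k\text{ has label }i .$$

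Choose smooth functions $\lambda_k$ with values in $[0,1]$, equal to one on $J_k$, and with disjoint compact supports in $(r_0,r_1)$. Define

$$\Phi(c,r)=\big(\Psi^k_{\lambda_k(r)}(c),\,r\big)\qquad\text{for }c\in\mathcal C,\ r\in\operatorname{supp}\lambda_k ,$$

in each band, and let $\Phi$ be the identity elsewhere.

Then $\Phi$ is a diffeomorphism of $\mathbb R^n$ with $F\circ\Phi=F$. It fixes the stationary points, so it preserves each trap. The pullback $(D\Phi)^{-1}(X\circ\Phi)$ is therefore a descent field, and its forward orbit from each point of $\mathcal K_i$ meets $\mathcal U_i$. Proposition 2 gives a). ∎

## V. Application: Mirror Ambiguity in Sensor Localization

We use the squared-distance objective of [1, Section V] for one sensor in $\mathbb R^3$. Four anchors are placed at $(\pm2,0,0)$ and $(0,\pm2,0)$, and each measures the squared distance $5$. The sum of the squared residuals is

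$$F(z)=4(\|z\|^2-1)^2+32(z_1^2+z_2^2).$$

The stationary points are the mirror-image minimizers $(0,0,\pm1)$ and a saddle at the origin, where $F=4$. All three are nondegenerate.

To obtain a Lipschitz gradient, replace $F$ by $\phi\circ F$. Here $\phi$ is smooth with $\phi'>0$, equals the identity on $[0,R]$ for an arbitrary $R>4$, and is a multiple of $\sqrt r$ for large $r$. This changes neither the stationary points nor the descending paths, and Assumption 2 holds.

**Corollary 2.** *For this objective:*

*i) If $F(z(0))\le4$ and $z(0)\ne0$, then for every admissible triple ADMM converges to the minimizer on the same side of the anchor plane as $z(0)$.*

*ii) If $F(z(0))>4$, then each of the two minimizers is the limit for some admissible triple.*

*iii) Let $z(0)$ have a density supported in $\{F>4\}$, and assign one of the two minimizers to each point of that set measurably. For every $\epsilon>0$, some admissible triple realizes the assignment with probability greater than $1-\epsilon$.*

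*Proof.* On the anchor plane, the original objective is $4\|z\|^4+24\|z\|^2+4\ge4$, with equality only at the origin. In case i), a strictly descending path from $z(0)$ therefore never meets the plane. The claim follows from Corollary 1 and Proposition 1.

Along any ray from the origin, the original objective is a quadratic in $\|z\|^2$ with leading and constant coefficients both equal to $4$. It takes each value above $4$ exactly once, with positive derivative. So direction and objective value are coordinates on $\{F>4\}$.

From any point of this set, one can thus descend within it to either half of the $z_3$-axis, and then continue down the axis to $(0,0,\pm1)$. Both minimizers are downhill, and Propositions 3 and 4 give ii) and iii). ∎

## VI. Conclusions

Under the hypothesis of the scalar result in [1], and for smooth coercive objectives, the isolated minimizers that ADMM can reach are exactly those downhill from the initial point. The limit is independent of the splitting on the line because at most one stationary point is downhill there. For nondegenerate objectives in three or more dimensions, the splitting can prescribe almost the whole map from initial points to limits, subject only to this condition.

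The splittings that achieve this are specially constructed, and we make no claim about typical ones. We have not determined which saddles can occur as limits, whether Proposition 4 holds in the plane, or what the corresponding statements are for general coupling matrices and constraint sets.
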